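# Hierarchical Maximum Entropy without Convex Conjugates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit hierarchical maximum entropy, the method of Dudík, Blei and Schapire for fitting many densities whose samples fall into overlapping groups. Its central theorem identifies the maximum entropy solution with a regularized maximum likelihood estimate, or with a limit of such estimates. We give a short, self-contained proof that includes the limit case. We widen every constraint by $\varepsilon$, take two one-variable derivatives, and let $\varepsilon$ tend to zero. No duality, minimax, separation or multiplier theorem is used. The identity behind the proof also reduces the method's generalization guarantee to one line and Hoeffding's inequality.

## 1. Introduction

Related density estimation problems can often borrow data from one another. *Hierarchical maximum entropy* (HME), introduced by Dudík, Blei and Schapire (2007a), does this by constraining feature means both within each dataset and within groups of datasets. In their example, the habitat model of a rare bird must roughly agree with the few records of that bird, and the models of all birds together must agree more closely with the pooled records.

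Two theorems support the method. The first is a duality: maximizing entropy under these constraints amounts to maximizing likelihood under a hierarchical $\ell_1$ penalty. The second bounds the generalization error of the result. Here we prove both from scratch. Our main contribution is the proof of the first.

The original argument for duality has three parts. It introduces new features that make the constraints unconditional. It invokes generalized maxent duality, which rests on Fenchel's duality theorem (Dudík & Schapire, 2006; Dudík et al., 2007b; Dudík, 2007). It then takes the convex conjugate of the indicator function of the constraint set. The authors point out that Lagrange multipliers give another proof, but one that misses the case where the likelihood has no maximizer. Later treatments of maxent with inequality constraints also import a general theorem, such as Sion's minimax theorem (Sutter et al., 2017) or a strong duality theorem of Rockafellar (Akshay et al., 2026). For equality constraints, direct proofs are given by Della Pietra et al. (1997) and, when a moment-matching parameter exists, by Dymetman (2026).

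Our proof needs none of the three parts. After a linear substitution, the likelihood problem has one parameter per constraint. Widening the constraints by $\varepsilon$ forces a maximizer to exist. Moving one coordinate of this maximizer shows that its distribution is nearly feasible, and rescaling it shows that the distribution has large entropy. A limit point is the HME solution. The limit case requires no separate argument, and overlaps among groups play no role.

The ingredients have precedents. Adding a small multiple of a norm to create an optimizer is the finite-dimensional form of Ekeland's principle (Ekeland, 1974; Hiriart-Urruty, 1983). Borwein and Lewis (2000, Chapter 2) apply it to a log partition function to prove Gordan's theorem. Limit points of nearly feasible Gibbs distributions appear in convergence proofs for maxent algorithms (Della Pietra et al., 1997; Dudík et al., 2004), where they require an update rule and a bound on its progress. Our starting identity is the grouped form of a standard one for exponential families (see, e.g., Dudík et al., 2007b; Dymetman, 2026). For the generalization guarantee we claim no new idea. The comparison step follows the single-class argument of Dudík et al. (2004), whose adaptation Dudík et al. (2007a) mention but omit, and the concentration step is theirs.

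Section 2 states the two optimization problems and puts them in a common notation. Section 3 proves the duality, and Section 4 the guarantee. Results are numbered as in Dudík et al. (2007a).

## 2. Hierarchical Maximum Entropy

We are given a finite sample space $\mathcal X$, a finite set of classes $\mathcal Y$, and a family $\mathcal K$ of nonempty groups $k\subseteq\mathcal Y$, which may overlap. Features $f\in\mathcal F$ are real functions on $\mathcal X\times\mathcal Y$, collected in a vector $\boldsymbol f$. We take $\mathcal F$ to be finite for now, and lift this restriction at the end of Section 3.

The sample $(X_1,Y_1),\dots,(X_m,Y_m)$ has empirical distribution $\tilde\pi$, with $m_y$ points in class $y$ and $m_k$ points in group $k$. A distribution $c$ on $\mathcal Y$ weights the classes. For the problems below to be defined, we need $c(y)>0$ and $m_y>0$ for every $y$.

Let $\Delta_c$ be the compact set of distributions on $\mathcal X\times\mathcal Y$ whose marginal on $\mathcal Y$ is $c$, and let $\mathrm H(p)=-\mathbf E_p[\ln p]$. Given widths $\beta_y,\beta_k\ge0$, the HME problem is

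$$
\begin{aligned}
\mathcal P':\ \max_{p\in\Delta_c}\ &\mathrm H(p)\\
\text{s.t. }&\big|\mathbf E_{\tilde\pi}[f\mid y]-\mathbf E_p[f\mid y]\big|\le\beta_y&&\text{for all }y,f,\\
&\Big|\mathbf E_{\tilde\pi}[f\mid k]-\sum_{y\in k}\tilde\pi(y\mid k)\,\mathbf E_p[f\mid y]\Big|\le\beta_k&&\text{for all }k,f.
\end{aligned}
$$

The Gibbs distribution of class $y$ is $q_{\boldsymbol\lambda_y}(x)=e^{\boldsymbol\lambda_y\cdot\boldsymbol f(x,y)}/Z_{\boldsymbol\lambda_y}$, where $Z_{\boldsymbol\lambda_y}$ normalizes over $\mathcal X$. The likelihood problem, over $\boldsymbol\lambda\in\mathbb R^{\mathcal Y\times\mathcal F}$ and $\boldsymbol\eta\in\mathbb R^{\mathcal K\times\mathcal F}$, is

$$
\begin{aligned}
\mathcal Q':\ \sup_{\boldsymbol\lambda,\boldsymbol\eta}\ \bigg\{&\frac1m\sum_{i=1}^m\frac{c(Y_i)}{\tilde\pi(Y_i)}\ln q_{\boldsymbol\lambda_{Y_i}}(X_i)\\
&-\sum_{y}c(y)\beta_y\Big\|\boldsymbol\lambda_y-\sum_{k\ni y}\frac{\tilde\pi(y\mid k)}{c(y\mid k)}\boldsymbol\eta_k\Big\|_1-\sum_kc(k)\beta_k\|\boldsymbol\eta_k\|_1\bigg\}.
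\end{aligned}
$$

To shorten both problems, we regard each class as a group with one member, so that a single species is treated just like *birds*. Let $g$ range over the disjoint union of $\mathcal Y$ and $\mathcal K$, let $j$ range over pairs $(g,f)$, and put $\beta_j=\beta_g$. Define the *residuals*

$$
r_{g,f}(p)=\sum_{y\in g}\tilde\pi(y\mid g)\big(\mathbf E_{\tilde\pi}[f\mid y]-\mathbf E_p[f\mid y]\big).
$$

Then $p\in\Delta_c$ is feasible for $\mathcal P'$ exactly when $|r_j(p)|\le\beta_j$ for all $j$.

In $\mathcal Q'$, we take the penalized vectors as our variables:

$$
\boldsymbol\theta_y=c(y)\Big(\boldsymbol\lambda_y-\sum_{k\ni y}\frac{\tilde\pi(y\mid k)}{c(y\mid k)}\boldsymbol\eta_k\Big),\qquad\boldsymbol\theta_k=c(k)\,\boldsymbol\eta_k .
$$

This substitution is a bijection. Since $c(y\mid k)=c(y)/c(k)$, its inverse is given by $\boldsymbol\eta_k=\boldsymbol\theta_k/c(k)$ and

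$$
c(y)\boldsymbol\lambda_y=\sum_{g\ni y}\tilde\pi(y\mid g)\,\boldsymbol\theta_g. \tag{1}
$$

Write $q_{\boldsymbol\theta}(x,y)=c(y)q_{\boldsymbol\lambda_y}(x)$, and set

$$
L(\boldsymbol\theta)=\sum_yc(y)\,\mathbf E_{\tilde\pi}[\ln q_{\boldsymbol\theta}\mid y],\qquad R(\boldsymbol\theta)=\sum_j\beta_j|\theta_j|,\qquad Q=L-R.
$$

The objective of $\mathcal Q'$ equals $Q(\boldsymbol\theta)$ plus the constant $\mathrm H(c)$. Note that $L$ is smooth and $Q\le L\le0$, so $Q^*=\sup Q$ is finite.

We need one fact about the relative entropy $\mathrm{RE}(p\parallel q)=\mathbf E_p[\ln(p/q)]$. The inequality $\ln u\le u-1$, applied to $u=\sqrt{q/p}$, gives

$$
\mathrm{RE}(p\parallel q)\ \ge\ 2-2\sum\sqrt{pq}\ =\ \sum(\sqrt p-\sqrt q)^2 .
$$

Thus relative entropy is nonnegative, and $\mathrm{RE}(p\parallel q_n)\to0$ implies $q_n\to p$.

## 3. HME Duality

The two problems are linked by an identity. For $p\in\Delta_c$, the terms $\ln c(y)$ and $\ln Z_{\boldsymbol\lambda_y}$ cancel in the difference

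$$
L(\boldsymbol\theta)-\mathbf E_p[\ln q_{\boldsymbol\theta}]=\sum_yc(y)\boldsymbol\lambda_y\cdot\big(\mathbf E_{\tilde\pi}[\boldsymbol f\mid y]-\mathbf E_p[\boldsymbol f\mid y]\big).
$$

By Eq. (1), the right side is $\boldsymbol\theta\cdot\boldsymbol r(p)$. Therefore

$$
L(\boldsymbol\theta)+\mathrm H(p)+\mathrm{RE}(p\parallel q_{\boldsymbol\theta})=\boldsymbol\theta\cdot\boldsymbol r(p). \tag{2}
$$

We draw two consequences. First, if $p$ is feasible then $|\boldsymbol\theta\cdot\boldsymbol r(p)|\le R(\boldsymbol\theta)$, so

$$
-2R(\boldsymbol\theta)\ \le\ Q(\boldsymbol\theta)+\mathrm H(p)+\mathrm{RE}(p\parallel q_{\boldsymbol\theta})\ \le\ 0. \tag{3}
$$

Second, fix $p=q_{\boldsymbol\theta_0}$. The smooth function $\boldsymbol\theta\mapsto\mathrm{RE}(p\parallel q_{\boldsymbol\theta})$ is minimal at $\boldsymbol\theta_0$, so differentiating Eq. (2) there yields

$$
\nabla L(\boldsymbol\theta_0)=\boldsymbol r(q_{\boldsymbol\theta_0}). \tag{4}
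$$

**Theorem 1.** *The problem $\mathcal P'$ has a unique solution $\hat p$, and $\mathrm H(\hat p)=-Q^*$. Along every sequence of parameters that approaches the supremum in $\mathcal Q'$, the distributions $c(y)q_{\boldsymbol\lambda_y}(x)$ converge to $\hat p(x,y)$. In particular, if $(\hat{\boldsymbol\lambda},\hat{\boldsymbol\eta})$ attains the supremum, then $\hat p(x,y)=c(y)q_{\hat{\boldsymbol\lambda}_y}(x)$.*

*Proof.* For $\varepsilon>0$, let $R_\varepsilon(\boldsymbol\theta)=\sum_j(\beta_j+\varepsilon)|\theta_j|$. The function $L-R_\varepsilon$ is continuous and at most $-\varepsilon\|\cdot\|_1$, so it has a maximizer $\boldsymbol\theta$. Put $p_\varepsilon=q_{\boldsymbol\theta}$.

*Move one coordinate.* Adding $t\in\mathbb R$ to $\theta_j$ raises $R_\varepsilon$ by at most $(\beta_j+\varepsilon)|t|$. By maximality, it raises $L$ by no more than that. Letting $t\to0$ from both sides and using Eq. (4), we get

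$$
|r_j(p_\varepsilon)|\le\beta_j+\varepsilon. \tag{5}
$$

*Rescale.* The function $s\mapsto L(s\boldsymbol\theta)-sR_\varepsilon(\boldsymbol\theta)$ on $s>0$ is maximal at $s=1$. So Eq. (4) gives $\boldsymbol\theta\cdot\boldsymbol r(p_\varepsilon)=R_\varepsilon(\boldsymbol\theta)$, and Eq. (2) with $p=p_\varepsilon$ becomes

$$
\mathrm H(p_\varepsilon)=R_\varepsilon(\boldsymbol\theta)-L(\boldsymbol\theta)\ge-Q(\boldsymbol\theta)\ge-Q^*. \tag{6}
$$

*Pass to the limit.* Let $\hat p\in\Delta_c$ be a limit point of $p_\varepsilon$ as $\varepsilon\to0$. By Eqs. (5) and (6) and continuity, $\hat p$ is feasible and $\mathrm H(\hat p)\ge-Q^*$.

Now take any feasible $p$ with $\mathrm H(p)\ge-Q^*$, and any sequence with $Q(\boldsymbol\theta^{(n)})\to Q^*$. By Eq. (3),

$$
0\le\mathrm{RE}(p\parallel q_{\boldsymbol\theta^{(n)}})\le-\mathrm H(p)-Q(\boldsymbol\theta^{(n)})\le Q^*-Q(\boldsymbol\theta^{(n)})\to0 .
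$$

Hence $\mathrm H(p)=-Q^*$ and $q_{\boldsymbol\theta^{(n)}}\to p$. The same holds for $\hat p$, so $p=\hat p$. Every other feasible distribution therefore has smaller entropy than $\hat p$. ∎

To see the limit case at work, take one class, no groups, $\mathcal X=\{0,1\}$, $f(x)=x$ and width zero, and suppose that every observation equals $1$. Then $Q(\theta)=-\ln(1+e^{-\theta})$ has no maximizer. For $\varepsilon<1/2$, the proof produces $p_\varepsilon=(\varepsilon,1-\varepsilon)$, which tends to the HME solution $(0,1)$.

The proof allows a different width $\beta_j\ge0$ for each $j$, so feature-dependent widths are covered. It also covers infinite $\mathcal F$, with finitely supported parameter vectors. Indeed, maximizing $L-R_\varepsilon$ over a finite set $J$ of coordinates shows that the compact set

$$
\{p\in\Delta_c:\ \mathrm H(p)\ge-Q^*,\ |r_j(p)|\le\beta_j+\varepsilon\text{ for all }j\in J\}
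$$

is nonempty. Any finite intersection of such sets contains another such set, so all of them share a point $\hat p$. The last paragraph of the proof then applies unchanged.

## 4. Performance Guarantees

Suppose now that, given the labels, the $X_i$ are independent and $X_i$ is drawn from an unknown density $\pi_{Y_i}$. This includes both independent sampling of pairs and nonrandom labels. Let $\mu(x,y)=c(y)\pi_y(x)$. The error of a model, weighted across classes, is

$$
\mathrm{RE}(\mu\parallel q_{\boldsymbol\theta})=\sum_yc(y)\,\mathrm{RE}(\pi_y\parallel q_{\boldsymbol\lambda_y}).
$$

We first bound this error when $\mu$ is feasible, and then choose widths that make feasibility likely. Neither step uses Theorem 1.

**Lemma 2.** *If $\mu$ is feasible for $\mathcal P'$ and $\hat{\boldsymbol\theta}$ maximizes $Q$, then for all $\boldsymbol\theta$,*

$$
\mathrm{RE}(\mu\parallel q_{\hat{\boldsymbol\theta}})\le\mathrm{RE}(\mu\parallel q_{\boldsymbol\theta})+2R(\boldsymbol\theta).
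$$

*Proof.* Use the upper bound of Eq. (3) at $\hat{\boldsymbol\theta}$ and the lower bound at $\boldsymbol\theta$:

$$
\mathrm{RE}(\mu\parallel q_{\hat{\boldsymbol\theta}})\le-Q(\hat{\boldsymbol\theta})-\mathrm H(\mu)\le-Q(\boldsymbol\theta)-\mathrm H(\mu)\le\mathrm{RE}(\mu\parallel q_{\boldsymbol\theta})+2R(\boldsymbol\theta).\qquad∎
$$

If $Q$ has no maximizer, the lemma holds with the limit $\hat p$ in place of $q_{\hat{\boldsymbol\theta}}$. In that case Eq. (3), applied along a maximizing sequence, gives $\mathrm{RE}(\mu\parallel\hat p)\le-Q^*-\mathrm H(\mu)$, and the rest of the chain is the same.

The only outside result we use is Hoeffding's (1963) inequality: an average of $n$ independent $[0,1]$-valued variables differs from its expectation by more than $t>0$ with probability at most $2e^{-2nt^2}$.

**Theorem 3.** *Let $\mathcal F$ be a finite set of features with values in $[0,1]$, let $0<\delta<1$, and put*

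$$
N=(|\mathcal Y|+|\mathcal K|)\,|\mathcal F|,\qquad\beta_0=\sqrt{\ln(2N/\delta)/2}.
$$

*Let $(\hat{\boldsymbol\lambda},\hat{\boldsymbol\eta})$ solve $\mathcal Q'$ with widths $\beta_y=\beta_0/\sqrt{m_y}$ and $\beta_k=\beta_0/\sqrt{m_k}$. With probability at least $1-\delta$, all $\boldsymbol\lambda$ and $\boldsymbol\eta$ satisfy*

$$
\begin{aligned}
\sum_yc(y)\,\mathrm{RE}(\pi_y\parallel q_{\hat{\boldsymbol\lambda}_y})\le{}&\sum_yc(y)\,\mathrm{RE}(\pi_y\parallel q_{\boldsymbol\lambda_y})\\
&+2\beta_0\sum_y\frac{c(y)}{\sqrt{m_y}}\Big\|\boldsymbol\lambda_y-\sum_{k\ni y}\frac{\tilde\pi(y\mid k)}{c(y\mid k)}\boldsymbol\eta_k\Big\|_1+2\beta_0\sum_k\frac{c(k)}{\sqrt{m_k}}\|\boldsymbol\eta_k\|_1 .
\end{aligned}
$$

*Proof.* Condition on the labels. The residual

$$
r_{g,f}(\mu)=\frac1{m_g}\sum_{i:\,Y_i\in g}\Big(f(X_i,Y_i)-\mathbf E[f(X_i,Y_i)\mid Y_i]\Big)
$$

is a centered average of $m_g$ independent $[0,1]$-valued variables. Its absolute value exceeds $\beta_g$ with probability at most $2e^{-2\beta_0^2}=\delta/N$. There are $N$ residuals, so $\mu$ is feasible with probability at least $1-\delta$. On that event, the claim is Lemma 2 written in terms of $\boldsymbol\lambda$ and $\boldsymbol\eta$. ∎

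The formula for $\beta_0$ printed by Dudík et al. (2007a) lacks the factor $1/\delta$ inside the logarithm. This is a misprint, since the failure probabilities in their proof correspond to the value above. The factor cannot be dropped. Take one class, no groups, $\mathcal X=\{0,1\}$, $f(x)=x$, and two samples from the uniform distribution. The printed width is $\sqrt{\ln2}/2<1/2$. With probability $1/2$ the two samples coincide, which makes the uniform distribution infeasible. The left side of the bound is then positive by Theorem 1, while the right side vanishes at $\boldsymbol\lambda=\mathbf 0$.

## 5. Conclusion

We have derived both theorems about HME from the identity in Eq. (2). Evaluated at the maximizer of a slightly more regularized likelihood, it gives the duality, limit case included. Evaluated at the true distribution, it gives the performance guarantee. The hierarchy enters only through the linear substitution in Eq. (1), so overlapping groups are no harder to analyze than a single class.
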